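# A Perceptron Proof of Arbitrarily Fast Convergence via Large and Adaptive Stepsizes, with a Correction for the Logistic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wu and Bartlett (2025) state that gradient descent with risk-adaptive stepsizes, run on data with margin $\gamma$, reaches risk $\exp(-\gamma^2\eta t/8)$ after $O(1/\gamma^2)$ steps, for every base stepsize $\eta$. Their theorem covers the exponential and logistic losses. For the exponential loss, we prove the stronger bound $\exp(-\eta(\gamma^2t-1)/2)$ by one chain of inequalities, with no comparator and no auxiliary lemma. For the logistic loss, we show that the statement is false: on a planar dataset with $n$ points and margin $1/2$, the burn-in takes $\Omega(n)$ steps. We then correct the logistic case in two ways. The stated rate holds for the same algorithm and averaged iterate after a burn-in that depends on $n$. The stated bound holds without any dependence on $n$ for the best iterate under a different normalization of the stepsize.

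## 1. Introduction

This paper concerns *gradient descent* (GD),

$$\mathbf w_0=\mathbf 0,\qquad \mathbf w_{k+1}=\mathbf w_k-\eta_k\nabla\mathcal L(\mathbf w_k),\qquad k\ge0, \tag{GD}$$

with stepsizes $\eta_k$ that grow as the risk $\mathcal L(\mathbf w_k)$ shrinks. Large stepsizes can make the risk oscillate, which rules out arguments based on monotone descent. Zhang, Wu and Bartlett (2025), henceforth ZWB, treat this regime with the split comparator technique of Wu et al. (2024). We instead follow the norm of the iterate, as Novikoff (1962) did for the Perceptron.

**Our results.** With the labels absorbed into the features, the risk is

$$\mathcal L(\mathbf w):=\frac1n\sum_{i=1}^n\ell(\mathbf x_i^\top\mathbf w), \tag{1}$$

where $\ell$ is either $\ell_{\exp}(z):=e^{-z}$ or $\ell_{\log}(z):=\ln(1+e^{-z})$. We use the same condition on the data as ZWB.

**Assumption 1.1** (Linear separability). There are $\gamma>0$ and a unit vector $\mathbf w^*$ such that $\|\mathbf x_i\|\le1$ and $\mathbf x_i^\top\mathbf w^*\ge\gamma$ for all $i$.

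**A shorter proof.** Section 2 proves the exponential case of the main theorem of ZWB in full, with better constants. The proof depends on nothing else in this paper.

**A lower bound.** We do not prove the logistic case as stated, because it is false. Section 3 gives an explicit counterexample and locates the error in the published proof.

**Corrections and general losses.** Section 4 recovers the logistic rate by lengthening the burn-in. Section 5 applies the short proof to every differentiable convex loss with negative derivative, which gives a second correction.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $(z)_+:=\max\{z,0\}$, and $\overline{\mathbf w}_t:=\frac1t\sum_{k<t}\mathbf w_k$. The range $k<t$ means $k=0,\dots,t-1$.

## 2. The Exponential Loss

**Adaptive stepsizes.** For a base stepsize $\eta>0$, the schedule studied by ZWB is

$$\eta_k=\begin{cases}\eta/\mathcal L(\mathbf w_k)&\ell=\ell_{\exp},\\ \eta/\big(1-e^{-\mathcal L(\mathbf w_k)}\big)&\ell=\ell_{\log}.\end{cases} \tag{2}$$

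**Prior analyses.** Their main theorem makes the following assertion.

**Claim 2.1** (Theorem 2.2 of ZWB). *Let $c=1$ for $\ell_{\exp}$ and $c=2$ for $\ell_{\log}$. Under Assumption 1.1, for all $\eta>0$ and $t\ge1$, (GD) with stepsizes (2) satisfies*

$$\mathcal L(\overline{\mathbf w}_t)\le\exp\Big(-\frac{\gamma^2\eta t}{4}+\frac{c^2\eta}{4\gamma^2t}\Big). \tag{3}$$

*Consequently, for $t\ge\sqrt2\,c/\gamma^2$,*

$$\mathcal L(\overline{\mathbf w}_t)\le\exp(-\gamma^2\eta t/8). \tag{4}$$

The published proof tracks the distance to a comparator $\mathbf u_1+\mathbf u_2$. A separate lemma chooses $\mathbf u_2$ to cancel the squared gradient. The proof then estimates the objective at $\mathbf u_1$, splits $\|\mathbf u_1+\mathbf u_2\|^2$, and tunes $\mathbf u_1$. The extended version (Zhang, Wu, Lin and Bartlett, 2025) takes the same steps. The proof below needs none of them.

**Theorem 2.2** (The exponential case, strengthened). *Let $\ell=\ell_{\exp}$. Under Assumption 1.1, for all $\eta>0$ and $t\ge1$, (GD) with stepsizes (2) satisfies*

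$$\mathcal L(\overline{\mathbf w}_t)\le\exp\Big(-\frac\eta2\,(\gamma^2t-1)\Big). \tag{5}$$

*Proof.* The log-sum-exp function $\phi:=\ln\mathcal L$ is convex, and $\phi(\mathbf 0)=0$. The update is $\mathbf w_{k+1}=\mathbf w_k+\eta\mathbf g_k$, where

$$\mathbf g_k:=-\nabla\phi(\mathbf w_k)=\frac{\sum_ie^{-\mathbf x_i^\top\mathbf w_k}\,\mathbf x_i}{\sum_ie^{-\mathbf x_i^\top\mathbf w_k}}$$

is a convex combination of the data. Hence $\|\mathbf g_k\|\le1$ and $\mathbf w_t^\top\mathbf w^*\ge\gamma\eta t$. Convexity gives $\mathbf g_k^\top\mathbf w_k\le\phi(\mathbf 0)-\phi(\mathbf w_k)=-\phi(\mathbf w_k)$. Therefore

$$(\gamma\eta t)^2\le\|\mathbf w_t\|^2=\sum_{k<t}\big(\eta^2\|\mathbf g_k\|^2+2\eta\,\mathbf g_k^\top\mathbf w_k\big)\le\eta^2t-2\eta\sum_{k<t}\phi(\mathbf w_k)\le\eta^2t-2\eta t\,\phi(\overline{\mathbf w}_t),$$

where the last step is Jensen's inequality. Dividing by $2\eta t$ gives (5). $\square$

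**Comparison with Claim 2.1.** Put $s=\gamma^2t$. For $c=1$, the exponent in (3) exceeds the exponent in (5) by $\eta(s-1)^2/(4s)\ge0$. So (5) implies (3) for every $\eta$ and $t$. It also implies (4) as soon as $s\ge4/3$, and $4/3<\sqrt2$.

The coefficient $1/2$ of $\gamma^2\eta t$ is optimal. For the single point $\mathbf x_1=\gamma\mathbf w^*$, the risk is exactly $\mathcal L(\overline{\mathbf w}_t)=\exp(-\eta\gamma^2(t-1)/2)$.

## 3. A Lower Bound for the Logistic Loss

Since $|\ell_{\log}'|\le1$, one badly misclassified point contributes at most $1/n$ to the gradient. That point can still keep the risk large, and so keep the stepsize (2) of order $\eta$. Correcting it then takes about $n$ steps. The dataset below is modeled on the one that Tyurin (2025) uses against the batch Perceptron.

**Theorem 3.1** (The burn-in must grow with $n$). *Let $\ell=\ell_{\log}$, $0<\gamma\le1/2$ and $\eta\ge n$. Let the data consist of $n-1$ copies of $\mathbf a$ and one copy of $\mathbf b$, where*

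$$\mathbf a=\big(\gamma,\sqrt{1-\gamma^2}\big),\qquad\mathbf b=\big(\gamma,-\sqrt{1-\gamma^2}\big).$$

*Then Assumption 1.1 holds with $\mathbf w^*=(1,0)$, and (GD) with stepsizes (2) satisfies*

$$\mathcal L(\overline{\mathbf w}_t)\ge\frac{\eta}{8n}\quad\text{and}\quad\min_{k<t}\mathcal L(\mathbf w_k)\ge\frac14\qquad\text{for }2\le t\le\frac n{20}.$$

*Proof.* We have $\|\mathbf a\|=\|\mathbf b\|=1$ and $\mathbf a^\top\mathbf b=2\gamma^2-1\le-1/2$. We show by induction that

$$\mathbf b^\top\mathbf w_k\le-\frac\eta2+\frac{5\eta k}{n}\le-\frac\eta4\qquad\text{for }1\le k\le\frac n{20}. \tag{6}$$

Since $\mathcal L(\mathbf 0)=\ln2$ and $\ell'(0)=-1/2$, we get $\eta_0=2\eta$ and $\mathbf w_1=\frac\eta n\big((n-1)\mathbf a+\mathbf b\big)$. Thus $\mathbf b^\top\mathbf w_1\le-\frac\eta2+\frac{3\eta}{2n}$, which settles $k=1$.

Suppose (6) holds at $k$. As $\ell(z)\ge-z$, the point $\mathbf b$ alone gives $\mathcal L(\mathbf w_k)\ge\eta/(4n)\ge1/4$. Hence $\eta_k\le\eta/(1-e^{-1/4})\le5\eta$, and

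$$\mathbf b^\top(\mathbf w_{k+1}-\mathbf w_k)=\frac{\eta_k}n\Big((n-1)\,|\ell'(\mathbf a^\top\mathbf w_k)|\,\mathbf a^\top\mathbf b+|\ell'(\mathbf b^\top\mathbf w_k)|\Big)\le\frac{5\eta}n.$$

This completes the induction. It also proves the bound on the minimum, since $\mathcal L(\mathbf w_0)=\ln2>1/4$. Finally, averaging (6) gives $\mathbf b^\top\overline{\mathbf w}_t\le-\frac{t-1}t\cdot\frac\eta4\le-\frac\eta8$, so $\mathcal L(\overline{\mathbf w}_t)\ge\eta/(8n)$. $\square$

**A counterexample to Claim 2.1.** Take $\gamma=1/2$, $n=\eta=240$ and $t=12$. Then $t>2\sqrt2/\gamma^2\approx11.3$, so Claim 2.1 asserts $\mathcal L(\overline{\mathbf w}_{12})\le e^{-90}$. Theorem 3.1 shows that $\mathcal L(\overline{\mathbf w}_{12})\ge1/8$. On this dataset, $\mathcal L(\overline{\mathbf w}_{12})$ even tends to infinity as $\eta\to\infty$. Since $n$ is arbitrary, no burn-in that depends only on $\gamma$ can restore (4).

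**The gap in the published proof.** ZWB use the convexity of $-\ell^{-1}\circ\mathcal L$, which for the logistic loss is $\ln(e^{\mathcal L}-1)$. This function need not be convex. On the dataset above, fix $\mathbf b^\top\mathbf w=-r$ and let $\mathbf a^\top\mathbf w\to\infty$. The pointwise limit is $\ln\big((1+e^r)^{1/n}-1\big)$. Its slope tends to $1$ as $r\to-\infty$ and to $1/n$ as $r\to+\infty$, which convexity forbids.

The convexity result of Ji and Telgarsky (2021) concerns the *sum* of the losses. Lemma G.1 of ZWB transfers it to the *mean* by setting $h=\ell/n$ and treating $h^{-1}(\sum_ih(z_i))$ as $\ell^{-1}(\frac1n\sum_i\ell(z_i))$. In fact it equals $\ell^{-1}(\sum_i\ell(z_i))$. For the exponential loss the two differ by a constant, so that case is unaffected.

## 4. A Corrected Rate for the Logistic Loss

Arbitrarily fast convergence does hold for the original algorithm and the original average, once the burn-in may depend on $n$.

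**Theorem 4.1** (The logistic case, corrected). *Let $\ell=\ell_{\log}$. Under Assumption 1.1, for all $\eta>0$, (GD) with stepsizes (2) satisfies the following.*

A. *For every $t\ge1$, $\ \mathcal L(\overline{\mathbf w}_t)\le\exp\big(-\frac\eta2\big(\frac{\gamma^2t}{n}-n\big)\big)$.*

B. *The rate (4) holds for every $t\ge64n^2\max\{1,1/\eta\}/\gamma^2$.*

We work with the sum version of the transformed objective, as Ji and Telgarsky (2021) do. Expanding the product $e^{n\mathcal L(\mathbf w)}=\prod_i(1+e^{-\mathbf x_i^\top\mathbf w})$ shows that it is a log-sum-exp function, and hence convex:

$$\Psi(\mathbf w):=\ln\big(e^{n\mathcal L(\mathbf w)}-1\big)=\ln\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\exp\Big(-\sum_{i\in I}\mathbf x_i^\top\mathbf w\Big). \tag{7}$$

Since $\nabla\Psi=n\nabla\mathcal L/(1-e^{-n\mathcal L})$, the update reads

$$\mathbf w_{k+1}=\mathbf w_k-\eta\lambda_k\nabla\Psi(\mathbf w_k),\qquad\lambda_k:=\frac1n\sum_{j=0}^{n-1}e^{-j\mathcal L(\mathbf w_k)}\ge\frac1n. \tag{8}$$

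Moreover, $|\ell'|=1-e^{-\ell}$, so Jensen's inequality gives

$$\|\nabla\mathcal L(\mathbf w)\|\le\frac1n\sum_i|\ell'(\mathbf x_i^\top\mathbf w)|\le1-e^{-\mathcal L(\mathbf w)}. \tag{9}$$

Thus every step has length at most $\eta$.

**Lemma 4.2.** *If $\Psi(\mathbf u)\le\theta$, then*

$$\frac1t\sum_{k<t}\lambda_k\big(\Psi(\mathbf w_k)-\theta\big)_+\le\frac{\|\mathbf u\|^2}{2\eta t}+\frac\eta2.$$

*Proof.* Let $\mathbf p_k$ be the point of the closed convex set $\{\Psi\le\theta\}$ nearest to $\mathbf w_k$, and let $d_k:=\|\mathbf w_k-\mathbf p_k\|$. Then

$$\nabla\Psi(\mathbf w_k)^\top(\mathbf w_k-\mathbf p_k)\ge\big(\Psi(\mathbf w_k)-\theta\big)_+.$$

Indeed, both sides vanish if $\mathbf w_k$ lies in the set, and otherwise this follows from convexity. By (8) and (9),

$$d_{k+1}^2\le\|\mathbf w_{k+1}-\mathbf p_k\|^2\le d_k^2-2\eta\lambda_k\big(\Psi(\mathbf w_k)-\theta\big)_++\eta^2.$$

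Sum over $k<t$ and use $d_0\le\|\mathbf u\|$. $\square$

*Proof of Theorem 4.1A.* Take $\mathbf u=(\gamma\eta t/n)\mathbf w^*$ and $\theta=\Psi(\mathbf u)$. Jensen's inequality, $\lambda_k\ge1/n$ and Lemma 4.2 give

$$\Psi(\overline{\mathbf w}_t)-\Psi(\mathbf u)\le D:=\frac{\gamma^2\eta t}{2n}+\frac{n\eta}2.$$

By the definition of $\Psi$ and Bernoulli's inequality with exponent $e^D\ge1$,

$$e^{n\mathcal L(\overline{\mathbf w}_t)}\le1+e^D\big(e^{n\mathcal L(\mathbf u)}-1\big)\le\exp\big(ne^D\mathcal L(\mathbf u)\big).$$

Since $\ell_{\log}(z)\le e^{-z}$, we obtain $\mathcal L(\overline{\mathbf w}_t)\le e^D\mathcal L(\mathbf u)\le\exp(D-\gamma^2\eta t/n)$, as required. $\square$

Part B applies Lemma 4.2 at two levels and is proved in Appendix A.

## 5. General Losses

For the best iterate, the argument of Section 2 needs only the convexity of $\ell$ itself. Define

$$G(\mathbf w):=\frac1n\sum_i|\ell'(\mathbf x_i^\top\mathbf w)|.$$

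**Theorem 5.1** (A bound for convex decreasing losses). *Let $\ell$ be convex and differentiable with $\ell'<0$, and let Assumption 1.1 hold. Run (GD) with any stepsizes such that $\alpha_k:=\eta_kG(\mathbf w_k)\in(0,\eta]$. For $t\ge1$, put $S:=\sum_{k<t}\alpha_k$. Then*

$$\min_{k<t}\mathcal L(\mathbf w_k)\le\ell\Big(\frac{\gamma^2S-\eta}2\Big).$$

*Proof.* The update is $\mathbf w_{k+1}=\mathbf w_k+\alpha_k\mathbf g_k$, where $\mathbf g_k$ is the average of the $\mathbf x_i$ with weights proportional to $|\ell'(\mathbf x_i^\top\mathbf w_k)|$. Put $\mu_k:=\mathbf g_k^\top\mathbf w_k$. As in Section 2,

$$(\gamma S)^2\le\|\mathbf w_t\|^2\le\sum_{k<t}(\alpha_k^2+2\alpha_k\mu_k)\le S\Big(\eta+2\max_{k<t}\mu_k\Big).$$

So $\mu_k\ge(\gamma^2S-\eta)/2$ for some $k<t$. For this $k$, let $z_i:=\mathbf x_i^\top\mathbf w_k$ and average the tangent inequalities

$$\ell(\mu_k)\ge\ell(z_i)+\ell'(z_i)(\mu_k-z_i)$$

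over $i$. The linear terms sum to zero by the definition of $\mu_k$, leaving $\mathcal L(\mathbf w_k)\le\ell(\mu_k)$. The result follows because $\ell$ is decreasing. $\square$

The theorem has two consequences for the logistic loss.

1. **Normalized stepsizes.** Take $\eta_k=\eta/G(\mathbf w_k)$, the normalization of Tyurin (2025). For the exponential loss this coincides with (2). Here $S=\eta t$, so
$$\min_{k<t}\mathcal L(\mathbf w_k)\le\exp\Big(-\frac\eta2(\gamma^2t-1)\Big).$$
The best iterate therefore satisfies both bounds of Claim 2.1, for every $\eta$ and with no dependence on $n$.

2. **The original stepsizes.** Under (2), inequality (9) gives $\alpha_k\le\eta$. Some point has loss at least $\mathcal L(\mathbf w_k)$, so $G(\mathbf w_k)\ge(1-e^{-\mathcal L(\mathbf w_k)})/n$ and $\alpha_k\ge\eta/n$. Hence
$$\min_{k<t}\mathcal L(\mathbf w_k)\le\exp\Big(-\frac\eta2\Big(\frac{\gamma^2t}n-1\Big)\Big).$$
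By Theorem 3.1, the linear dependence of this burn-in on $n$ is optimal.

## 6. Related Works

**Adaptive stepsizes.** Normalizing the stepsize by the risk was analyzed by Nacson et al. (2019) and by Ji and Telgarsky (2021), from whom we take the transformed objectives $\phi$ and $\Psi$. The insight that the base stepsize may be arbitrarily large is due to ZWB. Our comparisons refer to their ICML paper and its arXiv extension, whose logistic statement is also contradicted by Theorem 3.1. Of the 2026 journal version we have seen only the abstract.

**Perceptron arguments.** Bounding $\|\mathbf w_t\|$ from both sides is Novikoff's (1962) idea. The closest use of it that we know is Lemma 3.1 of Musat and Boumal (2026). They also retain the cross terms and avoid the split comparator, in order to bound the transition time of constant-stepsize GD. In Section 2, the cross term is at most $-\ln\mathcal L(\mathbf w_k)$, so the norm comparison is already the risk bound. The same bound can be obtained from the textbook subgradient inequality with the optimized comparator $\gamma\eta t\,\mathbf w^*$.

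Tyurin (2025) proves an $\Omega(n)$ lower bound and an $n/\gamma^2$ upper bound for the batch Perceptron, which is the infinite-stepsize limit of constant-stepsize GD. He removes the factor $n$ by normalization. Theorem 3.1 adapts his construction to the schedule (2) at finite $\eta$.

**Convexity tools.** The inequality $\mathcal L(\mathbf w_k)\le\ell(\mu_k)$, reproved in Section 5, is Slater's (1981) companion to Jensen's inequality. The potential in Lemma 4.2, the distance to a sublevel set, is standard for subgradient methods.

## 7. Conclusion

The exponential case of the theorem of ZWB follows, with the optimal leading constant, from Novikoff's norm comparison and the convexity of log-sum-exp. The logistic case is false as stated. It becomes true with a burn-in that depends on the sample size, or for the best iterate with normalized stepsizes. For the averaged iterate under (2) with large $\eta$, our bounds place the dependence of the burn-in on $n$ between linear and quadratic. We have not determined the exact order.

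## A. Omitted Proof for Theorem 4.1 in Section 4

*Proof of Theorem 4.1B.* Put $A:=\gamma^2\eta t$ and $\Psi_k:=\Psi(\mathbf w_k)$. The hypothesis says that $A\ge64n^2\max\{\eta,1\}$, so

$$\eta\le\frac A{64n^2},\qquad n\le\frac A{64n}.$$

For $M\ge0$, take $\mathbf u=(M+n)\mathbf w^*/\gamma$. At $\mathbf u$, the sum in (7) has fewer than $2^n$ terms, each at most $e^{-M-n}$. Hence $\Psi(\mathbf u)\le-M$, and Lemma 4.2 gives

$$T(M):=\frac1t\sum_{k<t}\lambda_k(\Psi_k+M)_+\le\frac{(M+n)^2}{2A}+\frac\eta2.$$

In particular,

$$T\Big(\frac A2\Big)\le\frac{33^2+64}{8192}\,A\le\frac A7,\qquad T\Big(\frac A{8n}\Big)\le\frac{9^2+64}{8192}\cdot\frac A{n^2}\le\frac A{50n^2}.$$

We claim that for every $k$,

$$\Psi_k+\frac A2\le2\lambda_k\Big(\Psi_k+\frac A2\Big)_++4n^2\lambda_k\Big(\Psi_k+\frac A{8n}\Big)_+.$$

If $\Psi_k\le0$, then $e^{n\mathcal L(\mathbf w_k)}\le2$. By (8), $\lambda_k\ge e^{-n\mathcal L(\mathbf w_k)}\ge1/2$, so the first term on the right suffices. If $\Psi_k>0$, then $\lambda_k\ge1/n$ makes the second term at least $4n\Psi_k+A/2$, which suffices.

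Averaging over $k<t$ and using the convexity of $\Psi$,

$$\Psi(\overline{\mathbf w}_t)\le-\frac A2+\frac{2A}7+\frac{2A}{25}=-\frac{47A}{350}\le-\frac A8.$$

Finally, $\mathcal L\le e^{n\mathcal L}-1=e^\Psi$, which gives (4). $\square$
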